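# The Computational Cost of an Unknown Interference Network in Latent Factor Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factor models can separate spillovers from unmeasured confounding when the interference neighborhoods are known. We study the case where they are unknown. Each of $N$ sites, observed for $T$ periods, belongs to at most $r$ unknown groups and interacts with at most $s$ sites through them. The target is the global effect of raising every exposure. Assume fixed $r$, a fixed number of factors of arbitrary strength, Gaussian noise and Lipschitz outcome functions. Up to logarithms, an exhaustive search estimates this effect with error $\sqrt{s/T}+s/N$, and a polynomial-time relaxation has error $\min(s,\sqrt N)/\sqrt T+s/N$. When $s$ and $T$ grow as powers of $N$, the first rate is minimax and, under the planted clique conjecture, the second is the best possible in polynomial time. Both statements hold up to logarithms and a factor $N^{1/r}$. If $s\le\min(N,T)^{1/4}$, the computational bound holds even for disjoint groups, up to $N^\delta$ for every $\delta>0$. The lower bounds need only a linear Gaussian model with one factor.

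## 1 Introduction

An air quality standard changes exposure at all sites at once, so its effect includes every spillover between them. The obvious evidence for such an effect comes from periods in which all exposures rise or fall together. These are also the movements most likely to be driven by weather, economic cycles and other unmeasured common causes.

Wu and Franks (2025) address this problem with a factor model for exposures and outcomes, building on Bai (2009) and Kang et al. (2023). In their model, unrestricted interference leaves causal effects only partially identified. Point identification follows once the analyst specifies each site's neighborhood and a rank condition holds, because exposures outside the neighborhood serve as negative controls. However, spillovers may travel through commuting zones, hospital catchments or supply chains that the analyst never observes.

Several literatures relax knowledge of the network. Miao et al. (2023) obtain identification when sufficiently many treatments have no effect, without knowing which ones. Manresa (2016) and de Paula et al. (2025) recover networks from panels, and Chandrasekaran et al. (2012) separate sparse from low-rank dependence. Sävje et al. (2021) and Yu et al. (2022) estimate direct and total effects in experiments with unknown networks. Recent work treats panels with unknown interference (Wei, 2026) and sequential interference with latent confounding (Paschalidis et al., 2026). For specified regressors, Zhu (2019) and Armstrong et al. (2022) allow factors of arbitrary strength. These results do not determine how accurately a global effect can be estimated when both the network and the factors are hidden.

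We find that the answer depends on the available computation. Reductions from planted clique give such barriers for sparse principal components and submatrix detection (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018). Chen and Xu (2016) conjecture one for recovering many clusters, and Kandiros et al. (2026) conjecture hardness for the design of network experiments. Hardness of recovering a network does not imply hardness of estimating its average effect. We know of no earlier reduction for the latter problem.

### 1.1 Contribution

We consider networks formed by unknown groups, with at most $r$ groups and $s$ neighbors per site.

First, we estimate the global effect as the value of a game between two candidate networks (Theorem 1). With Gaussian noise and Lipschitz outcomes, this requires no condition on factor strength and no minimum spillover size. For fixed $r$ and a fixed number of factors, the estimator is consistent if $s=o(N)$ and $s\log N=o(T)$. Its rate is minimax up to logarithms and a factor $N^{1/r}$ when $s$ and $T$ grow as powers of $N$ (Theorem 2).

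Our main result, Theorem 3, concerns polynomial-time estimators in the same regime. Under the planted clique conjecture, none improves on a convex relaxation of the game by more than these factors. For disjoint groups with $s\le\min(N,T)^{1/4}$, none improves on it by any power of $N$. For example, take disjoint groups with $T=N$ and $s=N^{1/4}$. Exhaustive search then has error $N^{-3/8}$ up to logarithms, while the best polynomial-time exponent is $-1/4$.

The reduction must hide many groups at once. It combines moment matching (Cai and Low, 2011) with a Gaussian version of the hardness amplification of Nagda and Raghavendra (2025).

## 2 Problem Setup

At each time $t=1,\dots,T$ we observe exposures $D_t\in\mathbb R^N$ and outcomes $Y_t=Y_t(D_t)\in\mathbb R^N$, where $Y_t(d)$ is the potential outcome vector. These form the columns of $N\times T$ matrices $D$ and $Y$. The unmeasured variables are $U=(U_t)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\circ$ for the entrywise product, and $1_S$ for the indicator vector of $S$.

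**Assumption 1 (Unknown groups).** There is an unknown collection of groups of sites. Each site belongs to at least one and at most $r$ groups, and shares a group with at most $s$ sites, including itself. The outcome $Y_{it}(d)$ depends on $d_j$ only if $i$ and $j$ share a group.

Let $W^*_{ij}$ indicate that $i$ and $j$ share a group, and let $\mathcal G$ be the set of all matrices that can arise in this way. The case $r=1$ is partial interference (Hudgens and Halloran, 2008) with unknown clusters.

The estimand is the average causal derivative for a common shift in exposure,
$$
\tau=\frac{d}{dx}\,\frac1{NT}\sum_{i,t}\mathbb E\bigl[Y_{it}(D_t+x\mathbf 1)\mid U\bigr]\Big|_{x=0}.
$$

## 3 Factor Confounding with Unknown Neighborhoods

We first specify the model and the estimators, and then give the statistical and computational limits. Proofs are in Appendix A.

### 3.1 Model Specification

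**Assumption 2 (Factor confounding).** Given $U$, the following hold for known $\kappa\ge2$ and $M\ge1$.

1. $D_t=\mathbb E[D_t\mid U]+\xi_t$, where $\xi_t\sim\mathcal N(0,\Lambda)$ and $\Lambda$ is an unknown diagonal matrix with entries in $[1/\kappa,\kappa]$.
2. $Y_t(d)=g_t(d,\varepsilon_t)$, where $\varepsilon_t$ is standard Gaussian and $g_t$ is $\kappa$-Lipschitz in Euclidean norm. The function $g_t$ may depend on $U$. All the $\xi_t$ and $\varepsilon_t$ are independent.
3. Each of $\mathbb E[D\mid U]$ and $\mathbb E[Y\mid U]$ lies within nuclear distance $\kappa\sqrt{N+T}$ of a matrix of rank at most $M$.

Put $A=T^{-1}\sum_t\mathbb E[\nabla_d\, g_t(D_t,\varepsilon_t)\mid U]$. Then $\|A\|\le\kappa$, the matrix $A$ vanishes wherever $W^*$ does, and $\tau=\mathbf 1^\top A\mathbf 1/N$.

The leading example is the model of Wu and Franks with linear, heterogeneous effects:
$$
D_t=BU_t+\xi_t,\qquad Y_t(d)=Ad+\Gamma U_t+\varepsilon_t,\qquad U_t\in\mathbb R^M. \tag{1}
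$$
Assumption 2 places no restriction on $B$, $\Gamma$ or the law of $U$. It also permits nonlinear effects and confounding, provided the conditional means are close to low rank.

For lower bounds we use the much smaller class $\mathcal L$. It consists of the models (1) that satisfy Assumption 1 with $M=1$, $\|A\|\le1$, loadings in $[-2,2]$, and all $U_t,\xi_t,\varepsilon_t$ independent and standard Gaussian.

### 3.2 Estimation

Subtract from $D$ and $Y$ their best rank-$M$ approximations, and call the residuals $\tilde D$ and $\tilde Y$. Let $\hat\Lambda$ be the diagonal of $\tilde D\tilde D^\top/T$, clipped to $[1/\kappa,\kappa]$, and set $\hat A=\tilde Y\tilde D^\top\hat\Lambda^{-1}/T$. For a set $\mathcal W$ of candidate networks, define
$$
\hat\tau(\mathcal W)=\min_{W\in\mathcal W}\ \max_{W'\in\mathcal W}\ \frac1N\bigl\langle W+W'-W\circ W',\ \hat A\bigr\rangle, \tag{2}
$$
clipped to $[-\kappa,\kappa]$. The payoff sums $\hat A$ over the union of two networks. Either player can ensure that this union contains every true spillover by choosing $W^*$. The value is therefore close to $\tau$ even if neither optimizer resembles $W^*$.

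The choice $\mathcal W=\mathcal G$ can be computed by exhaustive search. We also use the relaxation
$$
\mathcal C=\bigl\{W\in[0,1]^{N\times N}:\ \text{all row and column sums}\le s,\ \ \|W\|_*\le2^rN\bigr\}.
$$
This set is convex and has a semidefinite description, and the payoff is affine in each argument. Hence $\hat\tau(\mathcal C)$ can be computed to any inverse polynomial accuracy in polynomial time.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C=C(\kappa,r)$ such that, with probability at least $1-C/N$,*
$$
|\hat\tau(\mathcal G)-\tau|\le C\left\{\sqrt{\frac{s\log N}{T}}+\frac{Ms}{\min(N,T)}\right\}, \tag{3}
$$
$$
|\hat\tau(\mathcal C)-\tau|\le C\left\{\frac{\min(s\sqrt{\log N},\sqrt N)}{\sqrt T}+\frac{Ms}{\min(N,T)}\right\}. \tag{4}
$$

For fixed $M$, the term $s/T$ is absorbed by the first term whenever the bound is nontrivial. The proof of (3) applies to any family of $N^{O(N)}$ networks with degrees at most $s$ that contains the true one.

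### 3.3 Statistical Limits

From now on $r$ is fixed, $N\to\infty$, and for some fixed $c>0$,
$$
N^c\le s\le N,\qquad N^c\le T\le N^{1/c}. \tag{5}
$$
We say that $\hat\tau$ *has error at least* $e$ if $\sup_{\mathcal L}\mathbb P(|\hat\tau-\tau|\ge e)>1/3$.

**Theorem 2.** *Under (5), for all large $N$, every estimator has error at least*
$$
\max\Bigl\{s/N,\ \ N^{-1/r}\min\bigl(1,\sqrt{s/T}\bigr)\Bigr\}.
$$

The term $s/N$ reflects partial identification. A confounder confined to one group cannot be distinguished from spillovers within that group.

### 3.4 Computational Limits

We use the following standard conjecture, which stems from Jerrum (1992) and Alon et al. (1998).

**Assumption 3 (Planted clique conjecture).** Let $\delta>0$ and $k_n\le n^{1/2-\delta}$. Consider testing the random graph $G(n,1/2)$ against the same graph with a clique added on $k_n$ random vertices. For every sequence of randomized polynomial-size circuits, the sum of the two error probabilities has positive limit inferior.

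A polynomial-time estimator reads the data to polynomially many digits and runs in time polynomial in $N$. As is customary, we ignore the exponentially small rounding errors in Gaussian sampling and linear algebra; see Ma and Wu (2015).

**Theorem 3.** *Under Assumption 3 and (5), every polynomial-time estimator satisfies the following for all large $N$.*

*(a) It has error at least*
$$
N^{-1/r}\min\left\{1,\ \frac{\min(s,\sqrt N)}{\sqrt T}\right\}.
$$

*(b) For each fixed $\delta>0$, and even when the groups are disjoint, it has error at least*
$$
N^{-\delta}\,\frac{\min(s,N^{1/4},T^{1/4})}{\sqrt T}.
$$

Compare (b) with (3) when $s\le\min(N,T)^{1/4}$ and $T\le N^2/s$. Restricting to polynomial time then multiplies the attainable error by nearly $\sqrt s$ or more.

The barrier requires both the network and the factor to be hidden. If $W^*$ is known, $\hat\tau(\{W^*\})$ satisfies (3) in polynomial time. If $U$ is observed in $\mathcal L$, regressing the site-averaged outcome on the site-averaged exposure and $U_t$ estimates $\tau$ at rate $T^{-1/2}$.

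In the hard instances the factor loads only on outcomes, so the barrier is present even with independently randomized exposures. Confounded variation in exposures does not remove it. Adding a fresh common Gaussian shock to all exposures, with the outcomes unchanged, gives model (1) with a second factor whose loadings are $\mathbf 1$ and $-A\mathbf 1$. These data can be simulated from the original data, so Theorem 3 applies to them too.

To prove the theorem, we plant many weak groups with strengths drawn from one of two distributions. The distributions have different means, and hence different global effects, but the same moments of orders $2,\dots,K$. To first order, a randomly placed group shifts all outcomes equally, and the factor hides this shift. The next result shows that an efficient algorithm cannot use the orders above $K$.

**Proposition 1.** *Suppose Assumption 3 holds. Fix $c,\delta,L>0$, and let $N^c\le n\le N$ and $1\le k\le n^{1/2-\delta}$. Let $f(X)$ be the acceptance probability of a polynomial-size randomized test on $X\in\mathbb R^{n\times n}$, and let $G$ have independent standard Gaussian entries. Suppose that*
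$$
\varphi(t)=\mathbb E f(G+txy^\top)
$$
*is the same for all $x,y\in\{0,1\}^n$ with $k$ ones each. There is an integer $K=K(\delta,L)\ge1$ such that, for all large $N$, the degree-$K$ Taylor polynomial $\varphi_K$ at zero satisfies*
$$
\sup_{|t|\le N^{-\delta}}|\varphi(t)-\varphi_K(t)|\le N^{-L}.
$$

The remainder is small enough to be summed over all groups. The idea of using a noise operator to suppress high degrees and amplify a small advantage comes from Nagda and Raghavendra (2025), who resample vertices of a graph; see also Hirahara and Shimizu (2024).

## 4 Discussion

Under factor confounding with unknown groups, a global effect can be estimated without specifying or recovering the network. Under the planted clique conjecture, however, part of the information in the data is inaccessible to efficient algorithms. This applies to any polynomial-time procedure, including penalized regression and posterior sampling over networks run for polynomially many steps. Outside knowledge of the neighborhoods therefore has computational value in addition to its role in identification.

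Some gaps remain. Theorems 2 and 3(a) lose a factor $N^{1/r}$, so their exponents match Theorem 1 only as $r$ becomes large. For disjoint groups we have not determined the statistical rate, nor the polynomial-time rate when $s>\min(N,T)^{1/4}$. The upper bounds also assume contemporaneous interference and conditionally independent periods. Lagged spillovers and treatment–confounder feedback would need further arguments.

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.

Alon, N., Krivelevich, M. and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures Algorithms* 13.

Armstrong, T., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

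Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chandrasekaran, V., Parrilo, P. and Willsky, A. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR* 17.

de Paula, Á., Rasul, I. and Souza, P. (2025). Identifying network ties from panel data: theory and an application to tax competition. *Rev. Econ. Stud.* 92.

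Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. *STOC*.

Hudgens, M. and Halloran, M. E. (2008). Toward causal inference with interference. *JASA* 103.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures Algorithms* 3.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kang, S., Franks, A., Shin, H., Audirac, M., Braun, D. and Antonelli, J. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. Preprint.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Manresa, E. (2016). Estimating the structure of social interactions using panel data. Working paper.

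Miao, W., Hu, W., Ogburn, E. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA* 118.

Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. Preprint.

Paschalidis, P., Daskalakis, C. and Shah, D. (2026). Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940.

Sävje, F., Aronow, P. and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49.

Wei, S. (2026). Learning about treatment effects in panels under unknown interference. arXiv:2608.13466.

Wu, J. and Franks, A. (2025). A latent factor panel approach to spatiotemporal causal inference. arXiv:2509.10974.

Yu, C. L., Airoldi, E., Borgs, C. and Chayes, J. (2022). Estimating the total treatment effect in randomized experiments with unknown network structure. *PNAS* 119.

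Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A: Proofs

### Proof of Theorem 1

Condition on $U$. Because $|\hat\tau-\tau|\le2\kappa$, we may assume in each bound that the first term in braces is at most one. In particular, $T\ge\log N$.

**Step 1 (Concentration).** Put $\eta=Y-\mathbb E[Y\mid U]$. Gaussian integration by parts gives
$$
\eta\xi^\top/T=A\Lambda+Z,\qquad\mathbb EZ=0.
$$
We use the following inequality of Adamczak (2015). If $X$ is a centered $C$-Lipschitz image of a standard Gaussian vector and $Q$ is a fixed matrix, then with probability at least $1-2e^{-x}$,
$$
|X^\top QX-\mathbb EX^\top QX|\le C'(\|Q\|_F\sqrt x+\|Q\|x).
$$
The pair $(\xi,\eta)$ is such an image. Thus for fixed $V$, with the same probability,
$$
|\langle V,Z\rangle|\le C\bigl(\|V\|_F\sqrt{x/T}+\|V\|x/T\bigr). \tag{6}
$$
Gaussian concentration, (6), and union bounds over entries and nets of the sphere give, with probability $1-C/N$,
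$$
\|\xi\|+\|\eta\|\le C\sqrt{N+T},\qquad\|Z\|\le C\bigl(\sqrt{N/T}+N/T\bigr),
$$
$$
\max_{i,j}|Z_{ij}|+\max_j|(\xi\xi^\top/T-\Lambda)_{jj}|\le C\sqrt{\log N/T}.
$$

**Step 2 (Removing the factors).** Write $D=H+E+\xi$, with $H$ of rank at most $M$ and $\|E\|_*\le\kappa\sqrt{N+T}$. Then $\|\tilde D\|\le\|E+\xi\|\le C\sqrt{N+T}$. The matrix $\tilde D-\xi-E$ has rank at most $2M$, so $\|\tilde D-\xi\|_*\le CM\sqrt{N+T}$. The same bounds hold for $\tilde Y$ and $\eta$. Consequently
$$
\tilde Y\tilde D^\top/T=A\Lambda+Z+L_1,\qquad\tilde D\tilde D^\top/T=\xi\xi^\top/T+L_2,
$$
where $\|L_1\|_*$ and $\|L_2\|_*$ are at most $\ell:=CM(1+N/T)$.

**Step 3 (The game).** Suppose $W^*\in\mathcal W$, and put $V_W=W^*+W-W^*\circ W$. Letting each player in turn choose $W^*$ shows that
$$
N|\hat\tau-\tau|\le\max_{W\in\mathcal W}|\langle V_W,\hat A\rangle-N\tau|.
$$
The matrix $V_W$ has entries in $[0,1]$, equals one on the support of $A$, and has row and column sums at most $2s$. Hence $\|V_W\|\le2s$, $\|V_W\|_F^2\le2Ns$, and
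$$
\langle V_W,\hat A\rangle-N\tau=\mathbf 1^\top A(\Lambda\hat\Lambda^{-1}-I)\mathbf 1+\langle V_W\hat\Lambda^{-1},L_1\rangle+\langle V_W\hat\Lambda^{-1},Z\rangle. \tag{7}
$$
The vector $A^\top\mathbf 1$ has $\ell_1$ norm at most $\kappa N$, and its entries are at most $\kappa\sqrt s$ in absolute value. Also,
$$
|\hat\Lambda_{jj}-\Lambda_{jj}|\le C\sqrt{\log N/T}+|(L_2)_{jj}|,\qquad\sum_j|(L_2)_{jj}|\le\ell.
$$
The first two terms of (7) therefore total at most $C(N\sqrt{\log N/T}+s\ell)$. After division by $N$, this is within both (3) and (4).

**Step 4 (The noise term).** For $\mathcal W=\mathcal G$, listing each site's groups gives $|\mathcal G|\le(rN)^{rN}$. Over diagonal $\Delta$ with entries in $[0,\kappa]$, the convex function $|\langle V_W\Delta,Z\rangle|$ is largest at one of $2^N$ vertices. Apply (6) with $x=CN\log N$ and take a union bound. The last term of (7) is then at most $CN\sqrt{s\log N/T}$, which proves (3).

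For $\mathcal W=\mathcal C$, let $J$ range over sets of true groups, and let $x_J$ indicate the sites belonging to every group in $J$. Inclusion–exclusion gives
$$
\mathbf 1\mathbf 1^\top-W^*=\sum_J(-1)^{|J|}x_Jx_J^\top,\qquad\sum_J(x_J)_i\le2^r.
$$
The empty set contributes $\mathbf 1\mathbf 1^\top$, so $\|W^*\|_*\le2^rN$ and $W^*\in\mathcal C$. By Cauchy–Schwarz, the same identity gives $\|(\mathbf 1\mathbf 1^\top-W^*)\circ Q\|\le2^r\|Q\|$ for every $Q$. Since $V_W=W^*+W\circ(\mathbf 1\mathbf 1^\top-W^*)$, the last term of (7) is at most $CN\|Z\|$. It is also at most $2\kappa Ns\max|Z_{ij}|$. This proves (4). ∎

### A common setup for the lower bounds

Let $N_0=\lfloor N/2\rfloor$. Choose disjoint sets of $N_0$ *senders* and $N_0$ *receivers*. Set $B=0$ and let $\Gamma$ indicate the receivers. Let $A$ vanish outside its receiver-by-sender block $\Theta$.

The informative data are the senders' exposures $\xi\in\mathbb R^{N_0\times T}$ and the receivers' outcomes
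$$
Y=\Theta\xi+\mathbf 1U^\top+\varepsilon,\qquad\text{with}\quad\tau=\mathbf 1^\top\Theta\mathbf 1/N. \tag{8}
$$
All other observations are independent standard Gaussians. We write $\xi_j\in\mathbb R^T$ for row $j$ of $\xi$. Sites assigned to no group receive singleton groups.

We will construct pairs of priors on $\Theta$ with three properties. Each prior gives $\mathcal L$ probability $1-o(1)$. The prior means of $\tau$ differ by some $h>0$, with the larger mean under prior 1. The prior standard deviations of $\tau$ are $o(h)$.

Suppose an estimator fails to have error at least $e$ along a subsequence, where $e=o(h)$. Thresholding it midway between the prior means gives a test $F$ with
$$
\mathbb E_1F-\mathbb E_0F\ge1/3-o(1). \tag{9}
$$
It therefore suffices to contradict (9).

### Proof of Theorem 2

**Step 1 (A local confounder).** Take one group $S$ of size $s$ and put $v=1_S/\sqrt s$. Consider the two models $B=v$, $A=\pm vv^\top$, $\Gamma=\mp2v$. They give
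$$
Y_t=\pm v(v^\top\xi_t-U_t)+\varepsilon_t.
$$
The symmetric variable $v^\top\xi_t-U_t$ is independent of $D_t=vU_t+\xi_t$. Both models thus have the same observed law, while $\tau=\pm s/N$. This proves the first bound.

**Step 2 (Priors).** The construction is related to those for estimating a null mean (Kotekal and Gao, 2024). Put
$$
\delta=\frac1{5r(r+1)},\qquad\rho=N^{-1/(r+1)-\delta}. \tag{10}
$$
Let $k=\lfloor\min(s,T)/(2r)\rfloor$, $q=\lfloor N_0/k\rfloor$, $b=\rho/q$ and $K=\lceil3/\delta\rceil$.

Let $p_0,\dots,p_K$ be the Lagrange polynomials for the nodes $x_j=j/K$. Writing $[x]$ for a point mass, define probability measures
$$
\pi_0\propto\sum_jp_j(-b)^+[x_j],\qquad\pi_1\propto[-b]+\sum_jp_j(-b)^-[x_j].
$$
By interpolation they have the same moments through order $K$. Since $p_j(-b)=1\{j=0\}+O(b)$, both $\pi_0\{0\}$ and $\pi_1\{-b\}$ equal $1-O(b)$.

Fix disjoint sender sets $S_1,\dots,S_q$ of size $k$. For $j\in S_m$, set $\Theta_{ij}=\alpha\theta_{im}$, where $\alpha=N^{-\delta}/\sqrt{kT}$. All other entries are zero. Under prior 0 the $\theta_{im}$ are independent with law $\pi_0$. Under prior 1 the $\theta_{im}-b$ are independent with law $\pi_1$.

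The groups are $S_m\cup\{i:\theta_{im}\ne0\}$. A receiver belongs to more than $r$ of them with probability $O(\rho^{r+1})=o(1/N)$. Each group has $O(\rho k)$ receivers in expectation, so by Chernoff's bound all have at most $k$ with probability $1-o(1)$. On these events the degrees are at most $2kr\le s$, and $\|A\|\le2\alpha kr\to0$.

The prior means of $\tau$ differ by
$$
h\asymp\rho N^{-\delta}\sqrt{k/T}\gg N^{-1/r}\min(1,\sqrt{s/T}),
$$
and the standard deviations are $O(h/\sqrt{N\rho})=o(h)$.

**Step 3 (Indistinguishability).** Put $w_m=\alpha\xi^\top1_{S_m}$. With probability $1-o(1)$, all these vectors have norm at most $2N^{-\delta}$. Condition on such a $\xi$. Row $i$ of $Y$ is $\sum_m\theta_{im}w_m+U+\varepsilon_i$.

Under prior 1, subtracting $b$ from every $\theta_{im}$ amounts to shifting $U$ by $-b\sum_mw_m$. This shift has norm $o(1)$, so it costs $o(1)$ in total variation.

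Now change the coefficients from $\pi_1$ to $\pi_0$ one at a time. Expand the density of $\mathcal N(\theta w_m,I)$ in $\theta$, with remainder in $L^1$. The terms through order $K$ cancel, so each change costs $O(N^{-\delta(K+1)})$. There are at most $N^2$ changes, and their total cost is $o(1)$. This contradicts (9). ∎

### Proof of Proposition 1

Take $K=\lceil2(L+4)/\delta\rceil$. Suppose the bound fails at $t=t_N$ along a subsequence. Put $\mu=1/\log N$ and $\gamma=t/\mu$, so that $|\gamma|^K\le N^{-L-4}$ for large $N$.

**Step 1 (A statistic that is small under pure noise).** Let $f=\sum_df_d$ be the Hermite decomposition by degree. Let $O_\gamma f(X)=\mathbb Ef(\gamma X+\sqrt{1-\gamma^2}\,G')$, where $G'$ is an independent copy of $G$. This operator multiplies $f_d$ by $\gamma^d$. Define
$$
H=O_\gamma f-\sum_{d\le K}\gamma^df_d.
$$
Since $0\le f\le1$, we have $\mathbb EH(G)^2\le\gamma^{2K}$. Therefore $\mathbb P(|H(G)|>N^{-L-1})\le N^{-6}$.

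**Step 2 (The statistic is large under a planted signal).** Fix $x,y$. The Hermite expansion gives $\mathbb Ef_d(G+\mu xy^\top)=\mu^d\varphi^{(d)}(0)/d!$. Hence
$$
\mathbb EH(G+\mu xy^\top)=\varphi(t)-\varphi_K(t).
$$
Moreover, $O_\gamma f(G+\mu xy^\top)=O_\gamma[f(\cdot+txy^\top)](G)$. As a function of $G$, its part above degree $K$ has $L^2$ norm at most $|\gamma|^K$. Thus $H(G+\mu xy^\top)=P(G)+R(G)$, where $P$ is a polynomial of degree at most $K$ and
$$
\|P\|_2\ge|\mathbb EP|>N^{-L},\qquad\|R\|_2\le N^{-L-4}.
$$
The inequality of Carbery and Wright (2001) states that $\mathbb P(|P(G)|\le a\|P\|_2)\le CKa^{1/K}$ for every $a>0$. Taking $a=4/N$ shows that $|H(G+\mu xy^\top)|\ge3N^{-L-1}$ with probability $1-o(1)$.

**Step 3 (Computing the statistic).** Both $O_\gamma f(X)$ and the $N^{O(K)}$ Hermite coefficients of degree at most $K$ are expectations of samplable variables with bounded variance. When the entries of $X$ are at most $N$ in absolute value, polynomially many runs therefore estimate $H(X)$ within $N^{-L-1}/2$, with failure probability at most $N^{-6}$.

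Declare a signal when the estimate exceeds $2N^{-L-1}$ in absolute value. This test has false alarm probability $O(N^{-6})$ and power $1-o(1)$.

**Step 4 (Detecting a clique).** Take a graph on $2n$ vertices that may contain a planted clique of size $2k$. Split the vertices at random into equal halves and form the $n\times n$ matrix of edges between them.

We convert bits to Gaussians as in Ma and Wu (2015) and Brennan et al. (2018). Replace each one by a draw from $\mathcal N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\phi(z)-\phi(z-\mu))^+$, obtained by rejection sampling, where $\phi$ is the standard normal density. The bracket is nonnegative for $z\le(\log2)/\mu$. A fair bit is therefore mapped to within $e^{-\Omega(\log^2N)}$ of $\mathcal N(0,1)$ in total variation.

Run the test of Step 3 on $N$ independent splits, and report a clique if any run declares a signal. Without a clique this has probability $o(1)$. With a clique, each split divides it evenly with probability at least $1/(2k+1)$, so an even split occurs with probability $1-o(1)$. The first such split yields $G+\mu xy^\top$, up to negligible error, and is detected with probability $1-o(1)$. This contradicts Assumption 3. ∎

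### Proof of Theorem 3

For $r=1$, part (a) follows from the bound $s/N$ in Theorem 2. We therefore assume $r\ge2$ in (a).

**Step 1 (Priors).** Put $n=\min(\lfloor N_0/2\rfloor,T)$. We use $q$ blocks, each consisting of a receiver set $I_m$ and a sender set $S_m$ of size $k$.

- For (a), take $\delta,\rho$ from (10), $k=\lfloor\min(s/(2r),n^{1/2-\delta})\rfloor$ and $q=\lfloor\rho N/k\rfloor$. Draw all the sets independently and uniformly.
- For (b), take any $\delta\in(0,1/4)$, $k=\lfloor\min(s/2,n^{1/4})\rfloor$ and $q=\lfloor N_0/(4k)\rfloor$. Draw the sets uniformly subject to being disjoint.

Let $K=K(\delta,30)$ be as in Proposition 1. Choose $K+1$ distinct rational nodes $x_j\in[1/2,1]$, with Lagrange polynomials $p_j$. Then
$$
\sum_jp_j'(0)x_j^d=1\{d=1\},\qquad0\le d\le K.
$$
Normalize the positive and negative parts of these weights to obtain laws $\nu_1$ and $\nu_0$. Their moments of orders $2,\dots,K$ agree, and the mean of $\nu_1$ exceeds that of $\nu_0$ by a positive constant. Under prior $a\in\{0,1\}$, draw the $\theta_m$ independently from $\nu_a$ and set
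$$
\Theta=\frac{N^{-\delta}}{4\sqrt T}\sum_{m=1}^q\theta_m1_{I_m}1_{S_m}^\top.
$$

The groups are $I_m\cup S_m$. In (b) they are disjoint. In (a), the probability that some site lies in more than $r$ groups is $O(N\rho^{r+1})=o(1)$. Outside this event the degrees are at most $s$, and $\|A\|\le rkN^{-\delta}/\sqrt T\to0$.

The prior means of $\tau$ differ by $h\asymp N^{-\delta}qk^2/(N\sqrt T)$. The standard deviations are $O(h/\sqrt q)$, and $q\to\infty$. In (a),
$$
h\gtrsim N^{-1/(r+1)-3\delta}\min\{1,\min(s,\sqrt N)/\sqrt T\},
$$
which is of larger order than the claimed bound. In (b), $h\asymp N^{-\delta}k/\sqrt T$, and $\delta$ is arbitrarily small. It remains to contradict (9) for a polynomial-time test $F$.

**Step 2 (The factor hides common shifts).** Let $\Pi=I-\mathbf 1\mathbf 1^\top/N_0$. By (8),
$$
Y=\Pi(\Theta\xi+\varepsilon)+\mathbf 1\bigl(V+\xi^\top\Theta^\top\mathbf 1/N_0\bigr)^\top,
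$$
where $V\sim\mathcal N(0,(1+1/N_0)I_T)$ is independent of $(\Theta,\xi,\Pi\varepsilon)$. When each site is in at most $r$ groups, the shift added to $V$ has expected squared norm
$$
T\|\Theta^\top\mathbf 1\|^2/N_0^2\le r^2k^2N^{-2\delta}/N_0\to0.
$$
Dropping this shift costs $o(1)$ in total variation.

Define $F^\circ(\xi,Y^\circ)=F(\xi,\Pi Y^\circ+\mathbf 1V^\top)$, with a fresh draw of $V$. Applied to $Y^\circ=\Theta\xi+\varepsilon$, this test still satisfies (9). It is unchanged when any matrix $\mathbf 1z^\top$ is added to $Y^\circ$.

**Step 3 (Changing one block).** A *background* consists of $j<q$ blocks, with fixed strengths chosen among the nodes and with positions drawn as in Step 1. Let $\Theta_-$ be its matrix. Let $R$ and $R'$ be the receivers and senders available for another block. These are all of them in (a), and the unoccupied ones in (b). Define
$$
\Psi(\Sigma)=\mathbb E\bigl[F^\circ(\xi,\Theta_-\xi+\Sigma+\varepsilon)\mid\xi,\text{positions}\bigr].
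$$
This is the Gaussian convolution of a function bounded by one. By Bessel's inequality, its derivative tensors satisfy $\|\nabla^d\Psi\|_F\le\sqrt{d!}$ everywhere.

For independent uniform $k$-sets $I\subset R$ and $S\subset R'$, put
$$
w_S=\frac{\xi^\top1_S}{4\sqrt T},\qquad\psi(t)=\mathbb E\Psi(t1_Iw_S^\top).
$$
We claim that, uniformly over backgrounds and $|t|\le N^{-\delta}$,
$$
|\psi(t)-\psi_K(t)|\le2N^{-30}. \tag{11}
$$

To see this, define a test on $X\in\mathbb R^{n\times n}$ as follows. Draw $\xi$ and the background positions. Assign the rows of $X$ to distinct random sites in $R$, and its columns to distinct random sites in $R'$. Let $\Xi\in\mathbb R^{n\times T}$ have as rows the vectors $\xi_j/(4\sqrt T)$ of the selected senders. If $\|\Xi\|>1$, output zero.

Otherwise, form a noise matrix. Its selected receiver rows are those of $X\Xi$ plus independent $\mathcal N(0,I_T-\Xi^\top\Xi)$ vectors, and its other rows are standard Gaussian. Add $\Theta_-\xi$ and apply $F^\circ$.

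If $X=G+txy^\top$, this noise matrix has the law of $\varepsilon+t1_Iw_S^\top$. Here $I$ and $S$ are the images of the supports of $x$ and $y$, so they are uniform. The acceptance probability does not depend on $x,y$.

Since $n\le T$, the event $\|\Xi\|>3/4$ has probability at most $e^{-T/2}$. Stopping when $\|\Xi\|>1$ therefore changes $\psi$ and its first $K$ derivatives by less than any power of $1/N$. Proposition 1, applied to the worst background for each $N$, proves (11).

Now change the strengths from $\nu_0$ to $\nu_1$ one block at a time. By (11) and moment matching, only the linear terms survive:
$$
|\mathbb E_1F^\circ-\mathbb E_0F^\circ|\le CqN^{-\delta}\max|\psi'(0)|+o(1). \tag{12}
$$
The maximum is over backgrounds.

**Step 4 (The linear term for overlapping groups).** Averaging over $I$ and $S$ gives
$$
\psi'(0)=\frac k{|R|}\,\mathbb E\langle\nabla\Psi(0),1_R\zeta^\top\rangle,\qquad\zeta=\frac k{|R'|}\,w_{R'}. \tag{13}
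$$
In (a), $1_R=\mathbf 1$. The invariance in Step 2 gives $\psi'(0)=0$, so (12) contradicts (9). This proves (a).

**Step 5 (The linear term for disjoint groups).** Let $\lambda_j$ be the largest value of $|\psi'(0)|$ over backgrounds with $j$ blocks. Then $\lambda_0=0$. Since $1_R=\mathbf 1-\sum_{l\le j}1_{I_l}$, invariance turns (13) into
$$
\psi'(0)=-\frac k{|R|}\sum_{l\le j}\mathbb E\langle\nabla\Psi(0),1_{I_l}\zeta^\top\rangle. \tag{14}
$$
Fix $l$, and write $t=N^{-\delta}\theta_l$ and $w=w_{S_l}$. Let $\Psi_l$ correspond to the background with block $l$ removed, so that $\Psi(\Sigma)=\Psi_l(\Sigma+t1_{I_l}w^\top)$. For $d+e\le K$, define
$$
c_{d,e}=\mathbb E\bigl\langle\nabla^{d+e}\Psi_l(0),\ (1_{I_l}w^\top)^{\otimes d}\otimes(1_{I_l}\zeta^\top)^{\otimes e}\bigr\rangle.
$$
After averaging over $S_l$, a uniform $k$-subset of $R'$ is uniform in $R'\cup S_l$. Thus $c_{0,1}$ is the linear coefficient for the smaller background, and $|c_{0,1}|\le\lambda_{j-1}$.

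To bound the other coefficients, let tildes denote a second placement of block $l$, independent given $\xi$ and the smaller background. Conditional Cauchy–Schwarz and Jensen's inequality give
$$
c_{d,e}^2\le C\,\mathbb E|I_l\cap\tilde I_l|^{d+e}\ \mathbb E\bigl[\langle w,\tilde w\rangle^d\langle\zeta,\tilde\zeta\rangle^e\bigr].
$$
Since $k^2\le N$, every fixed positive integer moment of $|I_l\cap\tilde I_l|$ or $|S_l\cap\tilde S_l|$ is $O(k^2/N)$. Given the positions,
$$
16\langle w,\tilde w\rangle=|S_l\cap\tilde S_l|+Z_1,\qquad16\langle\zeta,\tilde\zeta\rangle=\frac{k^2}{|R'|^2}\bigl(|R'\cap\tilde R'|+Z_2\bigr).
$$
Here $Z_1$ and $Z_2$ are centered averages of $T$ independent products of Gaussians. For each fixed $p$, their $L^p$ norms are $O(k/\sqrt T)$ and $O(N/\sqrt T)$. It follows that every $c_{d,e}$ is $O(1)$.

For $e=1$ and $d\ge1$, the last expectation in the bound on $c_{d,e}^2$ is
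$$
O\Bigl(\frac{k^2}N\Bigl(\frac{k^2}N+\frac{k^2}T\Bigr)\Bigr).
$$
For $d=1$ this follows by expanding the product and using centering. For $d\ge2$ it follows from Hölder's inequality given the positions. Hence
$$
c_{d,1}=O\bigl(k^3/(N\sqrt n)\bigr),\qquad d\ge1. \tag{15}
$$

Next let $u\in\{0,N^{-10}\}$. We have $w+u\zeta=\sum_{i\in S_l}\xi_i^{u}/(4\sqrt T)$, where
$$
\xi_i^{u}=\Bigl(1-\frac{uk}{|R'|}\Bigr)\xi_i+\frac u{|R'|}\sum_{i'\in R'\cup S_l}\xi_{i'}.
$$
These vectors can be computed from $\xi$ and the smaller background, without knowing $S_l$. Use them to form $\Xi$ in the test of Step 3. This changes $\|\Xi\|$ by $o(1)$ outside an exponentially unlikely event. The proof of (11) then gives
$$
\mathbb E\Psi_l\bigl(t1_{I_l}(w+u\zeta)^\top\bigr)=\sum_{d+e\le K}\frac{t^{d+e}u^e}{d!\,e!}\,c_{d,e}+O(N^{-30}).
$$
Subtract the identity for $u=0$ from that for $u=N^{-10}$, and divide by $tu$. Recall that $t\ge N^{-\delta}/2$.

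On the left, $\nabla^2\Psi_l$ is bounded and $\mathbb E\|1_{I_l}\zeta^\top\|_F^2=O(k^3/N)=O(1)$. The difference quotient therefore equals the derivative up to $O(u)$. On the right, the terms with $e\ge2$ contribute $O(u)$. By (15),
$$
\mathbb E\langle\nabla\Psi(0),1_{I_l}\zeta^\top\rangle=c_{0,1}+O\bigl(k^3/(N\sqrt n)\bigr).
$$

Finally, $jk/|R|\le1/3$. Equation (14) thus yields
$$
\lambda_j\le\tfrac13\lambda_{j-1}+Ck^3/(N\sqrt n),
$$
and so $\lambda_j=O(k^3/(N\sqrt n))$ uniformly in $j$. The right side of (12) is then $O(N^{-\delta}k^2/\sqrt n)+o(1)$, which tends to zero because $k\le n^{1/4}$. This contradicts (9) and proves (b). ∎
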